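# Smoothed Complexity of Distributed Convex Optimization via Proximal-Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract**

Proximal-Tracking lets $N$ agents minimize a sum of private convex costs over an intersection of private convex sets in $\mathbb R^n$. Its convergence theorem gives no rate, and reaching an optimality residual $\varepsilon$ can take order $\varepsilon^{-2}$ iterations. We show that small random perturbations of the data remove this slow behavior. The network is fixed and connected, with symmetric, doubly stochastic, positive semi-definite weights. Starting from arbitrary convex data, we add a linear term to each cost and translate each agent's cost and constraint set. For almost every perturbation that leaves the problem solvable, the unmodified algorithm converges linearly for every penalty parameter. For Gaussian perturbations of standard deviation $\sigma$, we count iterations on the event that the initialization, the perturbation and a primal-dual solution have norm at most $R$. The expected count is $O\big((1+NnR^2/\sigma^2)\log(2+R/\varepsilon)\big)$, with a constant depending only on the penalty parameter and the spectral gap. No strong convexity, smoothness, polyhedrality or error bound is assumed. A two-agent example shows that the dependence on $R/\sigma$ and $\varepsilon$ is optimal for this algorithm as $\varepsilon\to0$.

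*Key words:* Distributed Optimization; Proximal Algorithm; Linear Convergence; Smoothed Analysis; Monotone Operators.

## 1 Introduction

When a network of devices has to agree on a decision, every iteration of the optimization algorithm costs a round of communication. It therefore matters whether each additional digit of accuracy costs a fixed number of rounds or multiplies their total.

We study this question for convex *decision-coupled problems*, in which the agents share the decision vector but not their costs and constraints. Falsone and Prandini [10] introduced Proximal-Tracking for such problems. Their main theorem states that, if the problem is solvable and the relative interiors of the local sets intersect, then all agents converge to a common minimizer, whatever the constant penalty parameter. They observe linear convergence on a random linear program and leave the rate open.

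Rates for proximal methods are usually of two kinds. Under convexity alone the residual is $O(1/\sqrt k)$, see [6] and, for distributed problems, [16]. Linear rates require more structure. For Proximal-Tracking, Yuan and Xiao [19] prove one for positive definite weights, assuming that every local cost is strongly convex and that a calmness condition holds. They also give a strongly convex instance with sublinear convergence, so a linear rate for *every* instance is impossible.

One can instead ask about typical instances. Rockafellar [15] observed that, by a theorem of Mignot [12], the condition for linear convergence of the proximal point algorithm holds for almost every admissible right-hand side in finite dimension. Finer genericity results exist for semi-algebraic problems [8]. These statements give no iteration bound. Smoothed analysis, introduced by Spielman and Teng [17], seeks such bounds for random perturbations of an arbitrary instance. They are known for interior point methods in linear programming [9] and, with high probability, for first-order methods in matrix games [2]. A high-probability bound for a restarted primal-dual method on random linear programs is given in [18]. These works randomize a matrix and use the polyhedral structure of the problem.

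In this paper we carry out a smoothed analysis of Proximal-Tracking for arbitrary convex data, perturbed by linear terms and translations. We prove that:

1. almost every solvable perturbed problem is solved at a *linear rate*, with no constraint qualification imposed;
2. under Gaussian perturbations, and on the event that the perturbation, the initialization and a primal-dual solution are bounded by $R$, the *expected* number of iterations is logarithmic in the accuracy and polynomial in the remaining parameters;
3. the dependence of this bound on the size of the perturbation and on the accuracy is *attained*.

The first item adapts Rockafellar's observation. The second is the main contribution and, to our knowledge, is new even for the centralized proximal point algorithm for monotone operators. It does not follow by averaging the constant in an error bound, since that constant can have infinite mean (Example 2). We show instead that the time needed to halve the residual is linear in the length of the set of approximate solutions and quadratic only in its thickness. We then prove that the length and the squared thickness both have small expectation.

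Section 2 describes the setting. Section 3 states and proves the main theorem. Section 4 gives lower bounds, and Section 5 concludes.

**Notation** Norms are Euclidean or spectral, $t_+=\max\{t,0\}$, and $M^\dagger$ is the pseudoinverse of $M$. The indicator function of a set $X$ is $\mathcal I_X$. The projection of $x\in\mathbb R^{Nn}$ onto the consensus subspace $\mathcal C=\{\mathbb 1_N\otimes u:u\in\mathbb R^n\}$ is $\bar x$, and $\tilde x=x-\bar x$. The Jacobian of a map $G$ is $G'$. We call $G$ *regular* if it is smooth and monotone, and it and all its derivatives are bounded. The letter $\zeta$ denotes a standard Gaussian vector, and $C$ an absolute constant that may change from line to line.

## 2 Preliminaries

We introduce the family of problems, the network and the algorithm, and then collect the classical facts used later.

### 2.1 Optimization Problem and Assumptions

Each of $N\ge2$ agents has a nominal cost $f_i:\mathbb R^n\to\mathbb R$ and a nominal set $X_i\subseteq\mathbb R^n$.

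**Assumption 1 (Convexity)** *Every $f_i$ is convex, and every $X_i$ is non-empty, closed and convex.* □

A perturbation is a pair $\omega=(a,b)\in\mathbb R^{Nn}\times\mathbb R^{Nn}$ with blocks $a_i,b_i\in\mathbb R^n$. It defines the problem

$$\min_{u\in\mathbb R^n}\ \sum_{i=1}^N\big(f_i(u-b_i)+a_i^\top u\big)\quad\text{subject to: } u\in\bigcap_{i=1}^N(X_i+b_i).\tag{$\mathcal P_\omega$}$$

The problem of [10] is $\mathcal P_0$. The perturbation adds no curvature and removes no kink.

Let $\varphi_i=f_i+\mathcal I_{X_i}$ and $\varphi_i^\omega(u)=\varphi_i(u-b_i)+a_i^\top u$. For a stacked vector $x\in\mathbb R^{Nn}$, put $\varphi(x)=\sum_i\varphi_i(x_i)$ and $\varphi^\omega(x)=\sum_i\varphi_i^\omega(x_i)$. Then $\partial\varphi^\omega(x)=\partial\varphi(x-b)+a$. We call $(x^\star,v^\star)$ an *optimal pair* if

$$v^\star\in\partial\varphi^\omega(x^\star),\qquad \tilde x^\star=0,\qquad \bar v^\star=0.\tag{1}$$

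In that case the common block of $x^\star$ solves $\mathcal P_\omega$.

### 2.2 Distributed Computation Framework

The agents average their neighbors' variables with weights $\mathcal W=(w_{ij})$. We keep the network hypotheses used in the convergence proof of [10].

**Assumption 2 (Network)** *The matrix $\mathcal W$ is symmetric, doubly stochastic and positive semi-definite, and the graph of its positive entries is connected.* □

Let $\gamma\in(0,1]$ be one minus the second largest eigenvalue of $\mathcal W$. Put $W=\mathcal W\otimes I_n$ and $L=I-W$. Then $0\preceq W,L\preceq I$, $\ker L=\mathcal C$, and $\|Lx\|\ge\gamma\|\tilde x\|$.

### 2.3 Proximal-Tracking

Fix $c>0$, choose $x_0,v_0\in\mathbb R^{Nn}$, and set $g_0=v_0$. In [10, Algorithm 1], applied to $\mathcal P_\omega$, agent $i$ computes

$$x_{i,k+1}=\operatorname*{argmin}_u\Big\{\varphi_i^\omega(u)+\Big(\sum_jw_{ij}g_{j,k}-v_{i,k}\Big)^{\!\top}u+\frac1{2c}\Big\|u-\sum_jw_{ij}x_{j,k}\Big\|^2\Big\}.$$

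It then updates $g_{i,k}$ and $v_{i,k}$ so that

$$x_{k+1}=Wx_k-cg_{k+1},\qquad g_{k+1}=Wg_k+v_{k+1}-v_k.\tag{2}$$

The optimality condition of the local step gives $v_k\in\partial\varphi^\omega(x_k)$ for all $k\ge1$.

### 2.4 Monotone Operators and Gaussian Vectors

A set-valued operator $T$ on $\mathbb R^d$ is monotone if $\langle p-p',z-z'\rangle\ge0$ whenever $p\in T(z)$ and $p'\in T(z')$. We use the following facts.

**(F1)** Every monotone operator has a maximal monotone extension. Subdifferentials of closed proper convex functions and monotone linear maps are maximal. A sum of two maximal monotone operators is maximal if the domain of one meets the interior of the domain of the other. If $T$ is maximal and $t>0$, then $(T+tI)^{-1}$ is everywhere defined, single-valued, monotone and Lipschitz [4, Chapters 20–25].

**(F2)** A maximal monotone operator $F$ on $\mathbb R^d$ is differentiable at almost every point $p$ of its domain [12], [1]. At such a point $F(p)$ is a singleton $\{z\}$, and there is $\kappa$ such that $\|z'-z\|\le\kappa\|p'-p\|$ for all $p'$ near $p$ and all $z'\in F(p')$.

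**(F3)** Let the vector field $V$ and the function $\psi$ be locally Lipschitz, with polynomially growing derivatives. Then

$$\mathbb E\operatorname{div}V(\zeta)=\mathbb E\langle V(\zeta),\zeta\rangle,\qquad \mathbb E|\psi(\zeta)-\mathbb E\psi(\zeta)|\le\sqrt{\pi/2}\;\mathbb E\|\nabla\psi(\zeta)\|.$$

These are integration by parts and the Maurey–Pisier inequality [13].

## 3 Smoothed Complexity of Proximal-Tracking

### 3.1 Main Result and Interpretation

For $k\ge1$ define the residual and, given an optimal pair, the error:

$$\eta_k=\big(\|\tilde x_k\|^2+\|\bar v_k\|^2\big)^{1/2},\qquad e_k=\big(\|x_k-x^\star\|^2+\|v_k-v^\star\|^2\big)^{1/2}.$$

The residual measures the violation of (1). It also controls the cost, since the subgradient inequality gives

$$-\|v^\star\|\eta_k\le\varphi^\omega(x_k)-\varphi^\omega(x^\star)\le(\|v_k\|+\|x_k-x^\star\|)\eta_k.$$

Let $K_\varepsilon$ be the least $K\ge1$ such that $\eta_k\le\varepsilon$ for all $k\ge K$.

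A perturbed problem may be infeasible or have very distant solutions, so an iteration bound must refer to a scale. Let $\mathcal A_R$ be the closed set of those $\omega$ for which some optimal pair satisfies

$$\max\{\|a\|,\|b\|,\|x^\star\|,\|v^\star\|\}\le R.$$

For $\sigma>0$, put

$$\mu=\min\{c,\gamma\},\qquad \chi=\frac{1+c}{\gamma\mu},\qquad \Gamma=1+Nn\,\chi^2\,\frac{R^2}{\sigma^2}.$$

**Theorem 1 (Linear convergence and smoothed complexity)** *Let Assumptions 1 and 2 hold.*

*(i) There is a Lebesgue-null set of perturbations, depending only on the nominal costs and sets, outside which the following holds. If $\mathcal P_\omega$ has a solution, then it has a unique optimal pair, and $e_k\to0$ R-linearly for every admissible $\mathcal W$, every $c>0$ and every initialization.*

*Now fix $c,\sigma,R>0$, let $\omega\sim\mathcal N(0,\sigma^2I)$, and let $x_0,v_0$ have norm at most $R$. They may depend measurably on $\omega$. There is an absolute constant $C$ such that, for every $\varepsilon>0$:*

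*(ii) The number of iterations satisfies*

$$\mathbb E\big[K_\varepsilon\,\mathbf 1_{\{\omega\in\mathcal A_R\}}\big]\le C\,\Gamma\log\Big(2+\frac{\chi R}{\varepsilon}\Big).$$

*(iii) For every $\delta\in(0,1)$, with probability at least $1-\delta$, either $\omega\notin\mathcal A_R$ or*

$$e_k\le\varepsilon\quad\text{for all}\quad k\ge\frac{C\,\Gamma}{\delta}\log\Big(2+\frac{\chi R\sqrt\Gamma}{\delta\varepsilon}\Big).\qquad\square$$

The bounds are uniform over all convex nominal data. The algorithm is unchanged, and the agents need not know $\sigma$, $R$ or $\gamma$.

**Remark 1** Under Slater's condition the scale $R$ is explicit. Suppose that each $X_i$ lies in the ball of radius $r_1$ about the origin, that $\bigcap_iX_i$ contains a ball of radius $r_0$ about $u^\circ$, and that $f_i$ is $\ell$-Lipschitz on $X_i$. If $\|a_i\|\le\ell$ and $\|b_i\|\le r_0/2$ for all $i$, an optimal pair exists by compactness and [14, Theorem 23.8]. Test the subgradient inequality of agent $i$ at $u^\circ+r_0v_i^\star/(2\|v_i^\star\|)$, or at $u^\circ$ if $v_i^\star=0$, and sum over $i$. This gives $\frac{r_0}2\sum_i\|v_i^\star\|\le4N\ell r_1$. Hence all such perturbations lie in $\mathcal A_R$ for $R=\max\{2\sqrt N r_1,\,8N\ell r_1/r_0\}$.

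### 3.2 Algorithm Analysis

We first write the algorithm as a proximal point iteration in which only the right-hand side is random. We then bound its running time by two geometric quantities and estimate their expectations.

#### 3.2.1 Aggregate Reformulation

The recursion (7) below appears, for zero initialization, in [19, Lemma 4]. A singular $W$ is handled by passing to its range, in the spirit of [5]. Let $\mathcal H=\operatorname{range}W\times\operatorname{range}L$ and

$$p=(-cW^\dagger a,\ Lb)\in\mathcal H.\tag{3}$$

**Lemma 1 (Proximal Point Form)** *There is a monotone operator $T$ on $\mathcal H$, independent of $\omega$, with the following properties. Each run of the algorithm defines points $z_k\in\mathcal H$, $k\ge0$, such that for $k\ge1$*

$$p+r_k\in T(z_k),\qquad r_k:=z_{k-1}-z_k,\tag{4}$$

*and $\eta_k\le\|r_k\|/\mu$. Each optimal pair defines a point $z^\star$ with $p\in T(z^\star)$ and*

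$$\|z_k-z^\star\|^2+\|r_k\|^2\le\|z_{k-1}-z^\star\|^2,\tag{5}$$

$$e_k\le\frac{\|z_{k-1}-z^\star\|}{\mu},\qquad \|z_k-z^\star\|\le e_k+\frac{3\|r_k\|+ce_k}{\gamma}.\tag{6}$$

*If $a,b,x_0,v_0,x^\star,v^\star$ have norm at most $R$, then $z^\star$ and all $z_k$ have norm at most $7(1+c)R/\gamma$.*

PROOF. Set $y_0=-W\tilde x_0-c\tilde v_0$ and $y_k=y_{k-1}+Lx_k$. We claim that

$$x_k+cv_k=W^2x_{k-1}-Ly_{k-1},\qquad k\ge1.\tag{7}$$

For $k=1$ both sides equal $Wx_0+cLv_0$. Eliminating $g$ from (2) and using (7) at step $k$ gives

$$x_{k+1}+cv_{k+1}=2Wx_k-W^2x_{k-1}+cv_k=(2W-I)x_k-Ly_{k-1}=W^2x_k-Ly_k,$$

which proves the claim. Since $I=W^2+2WL+L^2$, relation (7) can be written as

$$W^2(x_{k-1}-x_k)=cv_k+2WLx_k+Ly_k.\tag{8}$$

For $(s,t),(\xi,y)\in\mathcal H$, declare that $(s,t)\in T(\xi,y)$ if some $x\in\mathbb R^{Nn}$ and $v\in\partial\varphi(x)$ satisfy

$$\xi=Wx,\qquad t=-Lx,\qquad Ws=cv+2WLx+Ly.$$

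For two such points,

$$\langle s-s',\xi-\xi'\rangle+\langle t-t',y-y'\rangle=c\langle v-v',x-x'\rangle+2\langle WL(x-x'),x-x'\rangle\ge0,$$

so $T$ is monotone.

Let $P$ be the orthogonal projector onto $\operatorname{range}W$. Define

$$y^\circ=2W\tilde b+c(I-P)a,\qquad z_k=\big(W(x_k-b),\ y_k+y^\circ\big).$$

Since $L(I-P)=I-P$, we have $y^\circ\in\operatorname{range}L$, and (8) becomes

$$W\big(W(x_{k-1}-x_k)-cW^\dagger a\big)=c(v_k-a)+2WL(x_k-b)+L(y_k+y^\circ).$$

Moreover, $r_k=(W(x_{k-1}-x_k),-Lx_k)$ and $v_k-a\in\partial\varphi(x_k-b)$. This proves (4). Projecting (8) onto $\mathcal C$ gives $c\|\bar v_k\|\le\|W(x_{k-1}-x_k)\|$. Together with $\gamma\|\tilde x_k\|\le\|Lx_k\|$, this yields $\eta_k\le\|r_k\|/\mu$.

Given an optimal pair, put $y^\star=-cL^\dagger v^\star$ and $z^\star=(W(x^\star-b),y^\star+y^\circ)$. The constant sequence $(x^\star,v^\star,y^\star)$ satisfies (7) and (8), so $p\in T(z^\star)$. Monotonicity gives $\langle r_k,z_k-z^\star\rangle\ge0$, which is (5).

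By monotonicity of $\partial\varphi^\omega$, relation (7), and $W^2+L^2\preceq I$,

$$\|x_k-x^\star\|^2+c^2\|v_k-v^\star\|^2\le\|x_k-x^\star+c(v_k-v^\star)\|^2\le\|z_{k-1}-z^\star\|^2.$$

This is the first bound in (6), because $\mu\le\min\{1,c\}$. The second follows from (8), which gives $\gamma\|y_k-y^\star\|\le3\|r_k\|+ce_k$.

Finally, under the stated norm bounds, the definitions give $\|z^\star\|\le4(1+c)R/\gamma$ and $\|z_0-z^\star\|\le3(1+c)R/\gamma$. The last claim follows from (5). □

#### 3.2.2 Convergence Analysis: Halving the Residual

Suppose that $z^\star$ and the iterates with $\|r_k\|\le\rho$ form a set of diameter $\alpha\rho$. Inequality (5) then bounds the time needed to reach $\|r_k\|\le\rho/2$ by $O(1+\alpha^2)$. The next lemma improves this when the set is thin.

**Lemma 2 (Halving Time)** *Let $T$ be monotone, let $\{z_k\}$ satisfy (4), and let $\rho>0$ and $\alpha,\beta\ge1$. Then $\|r_k\|$ is non-increasing. Suppose that $\{z_k:k\ge1,\ \|r_k\|\le\rho\}$ has diameter at most $\alpha\rho$ and lies within distance $\beta\rho$ of a line. Then at most $C(\alpha+\beta^2)$ indices satisfy $\rho/2<\|r_k\|\le\rho$.*

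PROOF. For $j,k\ge1$, monotonicity gives $\langle r_j-r_k,z_j-z_k\rangle\ge0$, that is,

$$\|z_j-z_k\|^2+\|r_j-r_k\|^2\le\|z_{j-1}-z_{k-1}\|^2.$$

Hence $\|z_{k+h}-z_k\|$ is non-increasing in $k$ for every lag $h$. Taking $j=k+1$ also gives

$$\|r_{k+1}\|^2+\|r_{k+1}-r_k\|^2\le\|r_k\|^2.\tag{9}$$

The indices to be counted are therefore consecutive. Rescale so that $\rho=1$, and renumber so that $0,1,\dots,K$ are among them. By (9),

$$\sum_{k=1}^K\|r_k-r_{k-1}\|^2\le1.$$

Let $h=\lceil16\beta\rceil$ and $m=\lfloor K/(2h)\rfloor$. If $m<16h$, then $K<32h^2\le C\beta^2$.

Suppose that $m\ge16h$. Among the $m$ blocks $\{jh+1,\dots,(j+1)h\}$ with $m\le j<2m$, one contributes at most $1/(16h)$ to the sum above. On that block, the Cauchy–Schwarz inequality gives $\|r_k-r_{jh}\|\le1/4$. Since $\|r_{jh}\|>1/2$, we get $\|z_{(j+1)h}-z_{jh}\|\ge h/4$. As the lag-$h$ distances are non-increasing,

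$$\|z_{k+h}-z_k\|\ge h/4\qquad\text{for all }0\le k\le jh.$$

The component of $z_{k+h}-z_k$ orthogonal to the line has norm at most $2\beta\le h/8$. Its scalar component $\pi_k$ along the line thus satisfies $|\pi_k|\ge h/8\ge2$. Since $|\pi_{k+1}-\pi_k|\le2$, these components all have the same sign. Summing over $k=0,h,\dots,(m-1)h$ gives $\alpha\ge mh/8$. Therefore $K<2h(m+1)\le4hm\le32\alpha$. □

#### 3.2.3 Properties of Monotone Maps

The next lemma bounds the length and the thickness of the image of a ball under a monotone map. Its constants do not depend on the dimension.

**Lemma 3 (Image of a Ball)** *Let $G:\mathbb R^d\to\mathbb R^d$ be regular. Write $G'=S+A$, with $S\succeq0$ symmetric and $A$ skew-symmetric. Let $\nu$ be a unit eigenvector for the largest eigenvalue of $M=\mathbb ES(\zeta)$, and let $Q=I-\nu\nu^\top$. Put*

$$m=\mathbb EG(\zeta),\qquad\tau=\operatorname{tr}M,\qquad\tau_\perp=\operatorname{tr}(QMQ),\qquad\Lambda=\mathbb E\|A(\zeta)\|.$$

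*Then, whenever $\|h\|\le1$,*

$$\|G(h)-m\|\le C(\tau+\Lambda),\tag{10a}$$

$$\|Q(G(h)-m)\|\le C\big(\sqrt{\tau\tau_\perp}+\Lambda\big).\tag{10b}$$

PROOF. We may assume that $m=0$. We begin with three estimates.

First, let $H$ be a regular map in any dimension, with Gaussian mean $m_H$ and with $\tau_H=\mathbb E\operatorname{div}H(\zeta)\ge0$. Averaging $\langle H(y)-H(\zeta),y-\zeta\rangle\ge0$ over $\zeta$ and using (F3) gives $\langle H(y)-m_H,y\rangle+\tau_H\ge0$ for all $y$. This non-negative function has Gaussian mean $2\tau_H$, so

$$\mathbb E\langle H(\zeta)-m_H,\zeta\rangle_+\le2\tau_H.\tag{11}$$

Second, for every vector $z$ and every $\|h\|\le1$,

$$\mathbb E\langle z,\zeta-h\rangle_+\ge c_0\|z\|,\qquad c_0:=\mathbb E(\zeta_1-1)_+>0.\tag{12}$$

Third, for a unit vector $u$ let $\psi_u=\langle G,u\rangle$. Pointwise,

$$\|\nabla\psi_u\|\le\|Su\|+\|A\|\le(\operatorname{tr}S)^{1/2}(u^\top Su)^{1/2}+\|A\|.$$

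The Cauchy–Schwarz inequality and (F3) then give

$$\mathbb E|\psi_u(\zeta)|+\mathbb E\|\nabla\psi_u(\zeta)\|\le C\,\Theta(u),\qquad\Theta(u):=\sqrt{\tau\,u^\top Mu}+\Lambda.\tag{13}$$

We always have $\Theta(u)\le\tau+\Lambda$. For $u\perp\nu$ we have $\Theta(u)\le\Theta_\perp:=\sqrt{\tau\tau_\perp}+\Lambda$.

*Proof of (10a).* By monotonicity,

$$\langle G(h),\zeta-h\rangle\le\langle G(\zeta),\zeta\rangle-\langle G(\zeta),h\rangle.$$

Take positive parts and expectations, and apply (11)–(13).

*Proof of (10b).* We may assume that $d\ge2$. Use coordinates $(t,y)\in\mathbb R\times\nu^\perp$, and write $\zeta=(\zeta_1,\zeta_\perp)$ and $h=(h_1,h_\perp)$. For $|t|\le2$,

$$|\psi_u(t,y)|\le\int_{-2}^2\big(\tfrac14|\psi_u|+\|\nabla\psi_u\|\big)(t',y)\,dt'.$$

The density of $\zeta_1$ is bounded below on $[-2,2]$, so (13) yields

$$\mathbb E|\psi_u(t,\zeta_\perp)|\le C\,\Theta(u)\qquad\text{for all }|t|\le2.\tag{14}$$

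The slice $H_t(y)=QG(t,y)$ is a regular map on $\nu^\perp$. Let $m_t$ be its Gaussian mean and $\tau_t\ge0$ its mean divergence. By (14), $\|m_t\|\le C\Theta_\perp$ for $|t|\le2$. The average of $\tau_t$ over a standard Gaussian $t$ equals $\tau_\perp$. Hence, for every $\theta\in(0,1]$, some $t\in[h_1,h_1+\theta]$ satisfies $\tau_t\le C\tau_\perp/\theta$.

For this $t$, monotonicity of $G$ between $h$ and $(t,\zeta_\perp)$ gives

$$\begin{aligned}\langle QG(h),\zeta_\perp-h_\perp\rangle\le{}&\langle H_t(\zeta_\perp)-m_t,\zeta_\perp\rangle+\langle m_t,\zeta_\perp\rangle-\langle H_t(\zeta_\perp),h_\perp\rangle\\&+\theta\,|\psi_\nu(t,\zeta_\perp)-\psi_\nu(h)|.\end{aligned}$$

Take positive parts and expectations. The left side is at least $c_0\|QG(h)\|$ by (12). On the right, the first term contributes at most $2\tau_t$ by (11). The next two contribute at most $C\Theta_\perp$ by (14). The last contributes at most $C\theta(\tau+\Lambda)$ by (14) and (10a). Thus

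$$\|QG(h)\|\le C\big(\tau_\perp/\theta+\Theta_\perp+\theta\tau\big).$$

Choose $\theta=\sqrt{\tau_\perp/\tau}$, or let $\theta\to0$ if $\tau_\perp=0$. □

To average (10b), define $q(M)=(\operatorname{tr}M)^2-\operatorname{tr}(M^2)$ for a square matrix $M$. If $S\succeq0$ is symmetric and $A$ is skew-symmetric, then

$$q(S+A)=(\operatorname{tr}S)^2-\operatorname{tr}(S^2)+\operatorname{tr}(A^\top A)\ge\operatorname{tr}S\,\big(\operatorname{tr}S-\lambda_{\max}(S)\big)+\|A\|^2.\tag{15}$$

The quantity $q(F')$ is a sum of $2\times2$ minors of the Jacobian and is therefore a divergence. This fact is classical, and minors of monotone maps are studied in [1]. We need the following Gaussian estimate.

**Lemma 4 (Gaussian Averages)** *Let $F:\mathbb R^d\to\mathbb R^d$ be regular with $\|F\|\le D$. Let $p$ be Gaussian with covariance at least $s^2I$, where $s>0$. Then*

$$\mathbb E\operatorname{div}F(p)\le\frac{\sqrt d\,D}{s},\qquad\mathbb E\,q(F'(p))\le\frac{5dD^2}{s^2}.$$

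PROOF. The computation is given in the Appendix. □

#### 3.2.4 Convergence Analysis: Approximate Solutions

In this subsection $T$ is any monotone operator on $\mathbb R^d$, and $p$ is Gaussian with covariance at least $s^2I$. Fix $D>0$ and put $\Delta=1+dD^2/s^2$. Define

$$Z_\rho(p)=\{z:\ \|z\|\le D,\ \ \|p'-p\|\le\rho\text{ for some }p'\in T(z)\}.$$

Integral bounds on the diameters of such sets are known for subdifferentials [7]. We need general monotone operators, and we need the thickness as well as the diameter.

**Lemma 5 (Length and Thickness)** *For every $\rho>0$ there are continuous functions $\alpha_\rho,\beta_\rho\ge1$ such that, for every value of $p$, the set $Z_\rho(p)$ has diameter at most $\rho\alpha_\rho(p)$ and lies within distance $\rho\beta_\rho(p)$ of a line. Moreover,*

$$\mathbb E\,\alpha_\rho(p)\le C\sqrt\Delta,\qquad\mathbb E\,\beta_\rho(p)^2\le C\Delta.$$

PROOF. We may assume that the domain of $T$ contains a point of norm at most $D$, since otherwise $Z_\rho(p)$ is empty. Extend $T$ to a maximal monotone operator and add the normal cone of the ball of radius $2D$ about the origin. By (F1), the resulting operator $T_1$ is maximal. Hence

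$$F_0=\big(T_1+(\rho/D)I\big)^{-1}$$

is everywhere defined, monotone and Lipschitz, with $\|F_0\|\le2D$. If $\|z\|\le D$ and $p'\in T(z)$, then $z=F_0(p'+\rho z/D)$.

Convolving $F_0$ with a sufficiently narrow non-negative mollifier gives a regular map $F$ with $\|F\|\le2D$ and $\|F-F_0\|\le\rho$. Put $G(h)=F(p+2\rho h)$. Every point of $Z_\rho(p)$ is then within distance $\rho$ of $G(h)$ for some $\|h\|\le1$.

Let $\hat F(p)=\mathbb E_\zeta F(p+2\rho\zeta)$, which is also regular and bounded by $2D$. Apply Lemma 3 to $G$. Since $\mathbb E_\zeta G'(\zeta)=2\rho\hat F'(p)$, inequality (15) gives

$$\tau=2\rho\operatorname{div}\hat F(p),\qquad\tau\tau_\perp\le4\rho^2q(\hat F'(p)),\qquad\Lambda^2\le4\rho^2\,\mathbb E_\zeta\,q\big(F'(p+2\rho\zeta)\big).$$

By (10), the geometric claims hold with the line $m+\mathbb R\nu$ and with

$$\beta_\rho(p)=1+C\Big(q(\hat F'(p))+\mathbb E_\zeta\,q\big(F'(p+2\rho\zeta)\big)\Big)^{1/2},\qquad\alpha_\rho(p)=2\beta_\rho(p)+C\operatorname{div}\hat F(p).$$

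For $\zeta$ independent of $p$, both $p$ and $p+2\rho\zeta$ are Gaussian with covariance at least $s^2I$. Lemma 4 therefore gives the two expectation bounds. □

Combining Lemmas 2 and 5 gives a smoothed bound for the proximal point algorithm itself.

**Proposition 1 (Expected Number of Long Steps)** *For every $\varepsilon>0$ there is a continuous function $M_\varepsilon$ with*

$$\mathbb E\,M_\varepsilon(p)\le C\Delta\log(2+D/\varepsilon)$$

*and the following property. For every value of $p$, every sequence satisfying (4) and $\sup_k\|z_k\|\le D$ has $\|r_k\|\le\varepsilon$ for all $k>M_\varepsilon(p)$.*

PROOF. Let $\rho_j=2^{1-j}D$ and $J=\lceil\log_2(2+2D/\varepsilon)\rceil$. Since $\|r_k\|\le2D$, every index with $\|r_k\|>\varepsilon$ satisfies $\rho_j/2<\|r_k\|\le\rho_j$ for some $0\le j<J$. By (4), the iterates with $\|r_k\|\le\rho_j$ belong to $Z_{\rho_j}(p)$. By Lemma 2, the number of indices with $\|r_k\|>\varepsilon$ is therefore at most

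$$M_\varepsilon(p):=C\sum_{j=0}^{J-1}\big(\alpha_{\rho_j}(p)+\beta_{\rho_j}(p)^2\big).$$

These indices form an initial segment, because $\|r_k\|$ is non-increasing. Lemma 5 bounds the expectation. □

### 3.3 Proof of Theorem 1

*Part (i).* Let $X=X_1\times\dots\times X_N$. Problem $\mathcal P_\omega$ is feasible exactly when $b$ lies in the convex set $\mathcal C-X$. The relative boundary of this set is Lebesgue-null, and its relative interior is $\mathcal C-\operatorname{relint}X$ [14, Corollary 6.6.2]. Hence, outside a null set, feasibility implies that the sets $\operatorname{relint}(X_i+b_i)$ intersect. By the subdifferential sum rule [14, Theorem 23.8], every solution of $\mathcal P_\omega$ then belongs to an optimal pair.

On $\mathbb R^{Nn}\times\mathcal C^\perp$ define

$$T_0(x,y)=(\partial\varphi(x)+y)\times\{-\tilde x\}.$$

This is a subdifferential plus a skew-symmetric linear map, so it is maximal monotone. It does not depend on $c$ or $\mathcal W$. If $v\in\partial\varphi^\omega(x)$, then

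$$(x-b,\,-\tilde v)\in T_0^{-1}\big((-a,\tilde b)+(\bar v,-\tilde x)\big).\tag{16}$$

The map $\omega\mapsto(-a,\tilde b)$ is a linear surjection, so preimages of null sets are null. After removing a second null set, (F2) thus applies to $T_0^{-1}$ at $(-a,\tilde b)$ whenever an optimal pair exists. By (16), the optimal pair is unique, and $e_k\le(\kappa+1)\eta_k$ whenever $\eta_k$ is small enough.

By (5), $r_k\to0$, and hence $\eta_k\le\|r_k\|/\mu\to0$. The second bound in (6) now gives $\|z_k-z^\star\|\le\kappa'\|r_k\|$ for some $\kappa'>0$ and all large $k$. Substituting in (5),

$$(1+\kappa'^{-2})\|z_k-z^\star\|^2\le\|z_{k-1}-z^\star\|^2.$$

The first bound in (6) shows that $e_k\to0$ R-linearly.

*Part (ii).* The vector $p$ in (3) is Gaussian on $\mathcal H$. Its two blocks are independent, with covariances $c^2\sigma^2(W^\dagger)^2$ and $\sigma^2L^2$. Its covariance on $\mathcal H$ is therefore at least $\mu^2\sigma^2I$. Apply Section 3.2.4 to the operator of Lemma 1, with

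$$d=\dim\mathcal H\le2Nn,\qquad s=\mu\sigma,\qquad D=7(1+c)R/\gamma.$$

Then $D/\mu=7\chi R$ and $\Delta\le98\,\Gamma$.

If $\omega\in\mathcal A_R$, all $z_k$ have norm at most $D$. Since $\eta_k\le\|r_k\|/\mu$, Proposition 1 gives $K_\varepsilon\le1+M_{\mu\varepsilon}(p)$. This bound holds for every admissible initialization, so the initialization may depend on $\omega$. Taking expectations proves (ii).

*Part (iii).* By Lemma 5, there is an absolute constant $C_1$ with $\mathbb E\alpha_\rho(p)\le C_1\sqrt\Gamma$ for all $\rho$. Choose

$$\rho=\frac{\mu\varepsilon\delta}{2C_1\sqrt\Gamma}.$$

By Markov's inequality, with probability at least $1-\delta$ we have both

$$\alpha_\rho(p)\le\frac{2C_1\sqrt\Gamma}{\delta}\qquad\text{and}\qquad M_\rho(p)\le\frac{C\Gamma}{\delta}\log\Big(2+\frac{\chi R\sqrt\Gamma}{\delta\varepsilon}\Big).$$

Suppose in addition that $\omega\in\mathcal A_R$. For $k>M_\rho(p)$, both $z_k$ and $z^\star$ lie in $Z_\rho(p)$. Hence (6) gives

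$$e_{k+1}\le\frac{\|z_k-z^\star\|}{\mu}\le\frac{\rho\,\alpha_\rho(p)}{\mu}\le\varepsilon,$$

which proves (iii). □

## 4 Analytical examples

Both examples use $N=2$, $\mathcal W=\frac12\mathbb 1\mathbb 1^\top$, $c=1$, $f_1=f_2=0$ and $x_0=v_0=0$. Thus $W$ and $L$ are the projectors onto $\mathcal C$ and $\mathcal C^\perp$, and $\chi=2$. The first example uses the known rotation of Douglas–Rachford iterates between two subspaces [3].

**Example 1 (The factor $(R/\sigma)^2\log(1/\varepsilon)$ is attained)** Let $n=2$ and $\sigma\le R/40$. Choose $\theta\in(0,\pi/6]$ with $\sin\theta=20\sigma/R$. Let $X_1$ and $X_2$ be the lines spanned by $(\cos\theta,\sin\theta)$ and $(\cos\theta,-\sin\theta)$. We show that

$$\mathbb E\big[K_\varepsilon\mathbf 1_{\{\omega\in\mathcal A_R\}}\big]\ge\frac{R^2}{800\,\sigma^2}\log\frac{\sigma}{2\varepsilon}\qquad\text{for }0<\varepsilon<\sigma/2.\tag{17}$$

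The unit normals of the lines are $\nu_1=(-\sin\theta,\cos\theta)$ and $\nu_2=(\sin\theta,\cos\theta)$. The solution $u^\star$ is determined by $\langle\nu_i,u^\star\rangle=\langle\nu_i,b_i\rangle$. The subgradients are determined by $v_i^\star\in a_i+\mathbb R\nu_i$ and $v_1^\star+v_2^\star=0$. The matrix with rows $\nu_1,\nu_2$ has smallest singular value $\sqrt2\sin\theta$, so

$$\|x^\star\|\le\|b\|/\sin\theta,\qquad\|v^\star\|\le2\|a\|/\sin\theta.$$

Hence $\|\omega\|\le10\sigma$ implies $\omega\in\mathcal A_R$. By Markov's inequality this event has probability at least $0.92$.

Let $U$ be the orthogonal projector onto $X_1\times X_2$, and put $s_k=\bar x_k-y_k-x^\star-v^\star$. By (7), $x_k-x^\star=Us_{k-1}$, $v_k-v^\star=(I-U)s_{k-1}$ and $y_k=-\tilde v_k$. It follows that

$$s_k=\big(WU+L(I-U)\big)s_{k-1},\qquad\eta_k=\|s_{k-1}-s_k\|.$$

The plane with orthonormal basis $(1,0,1,0)/\sqrt2$, $(0,1,0,-1)/\sqrt2$ is invariant under this iteration, as is its orthogonal complement. On that plane the iteration matrix is

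$$\cos\theta\begin{bmatrix}\cos\theta&\sin\theta\\-\sin\theta&\cos\theta\end{bmatrix}.$$

The first coordinate of $s_0$ in this basis is $-Y/\sin\theta$, where $Y=(\langle\nu_2,b_2\rangle-\langle\nu_1,b_1\rangle)/\sqrt2\sim\mathcal N(0,\sigma^2)$. Therefore $\eta_k\ge|Y|\cos^{k-1}\theta$.

We have $|Y|\ge\sigma/2$ with probability greater than $0.6$, and $-\log\cos\theta\le\sin^2\theta$. With probability at least $1/2$, we thus have both $\omega\in\mathcal A_R$ and $K_\varepsilon\ge\log(\sigma/(2\varepsilon))/\sin^2\theta$. This proves (17).

For $\varepsilon\le\sigma^2/(4R)$, bound (17) matches Theorem 1(ii) up to an absolute factor. Taking $\sigma=6\varepsilon$ also shows that the worst case over instances of scale $R$ requires order $(R/\varepsilon)^2$ iterations. □

**Example 2 (The residual cannot be replaced by the error in (ii))** Let $n=1$, $X_1=[-1,1]$ and $X_2=\mathbb R$. Suppose that $\|a\|,\|b\|\le1/4$ and that $\hat a=(a_1+a_2)/2\ne0$. The solution is $b_1-\operatorname{sign}\hat a$, with $v^\star=(-a_2,a_2)$, so $\omega\in\mathcal A_2$.

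Direct substitution gives $x_1=-a$. For $2\le k\le1/(4|\hat a|)$ it gives $x_k=-k\hat a\mathbb 1$ and $v_k=a$. For these indices,

$$e_k\ge\tfrac12,\qquad\eta_k=\sqrt2\,|\hat a|.$$

Consequently there is $c_\sigma>0$ such that

$$\mathbb P\big(\omega\in\mathcal A_2,\ e_k\ge\tfrac12\big)\ge c_\sigma/k\qquad\text{for all }k\ge2.$$

The expected number of iterations with $e_k\ge1/2$ is therefore infinite on $\mathcal A_2$. The dependence on $\delta$ in Theorem 1(iii) is optimal up to the logarithm.

The same calculation shows that the best constant $\kappa$ in an error bound $e_k\le\kappa\eta_k$ along the run has infinite mean. The usual estimate of order $\kappa^2\log(1/\varepsilon)$, as in [11,15,19], thus cannot be averaged to obtain Theorem 1(ii). □

## 5 Conclusion

Under the network assumptions of [10] and convexity of the data, Proximal-Tracking converges linearly on almost every solvable problem obtained by tilting and translating the local data. For Gaussian perturbations, its expected complexity on instances of scale $R$ is logarithmic in the accuracy and quadratic in $R/\sigma$, and both orders are attained. The results concern almost all or random instances, as any linear rate under convexity alone must. We have not shown that the powers of $Nn$ and of the spectral gap are optimal. Proposition 1 uses only monotonicity, so it applies to any method that can be written as a proximal point iteration with a non-degenerate Gaussian right-hand side.

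## Appendix

### Proof of Lemma 4

In distribution, $p=p_0+s\zeta$ with $p_0$ independent of $\zeta$. Condition on $p_0$ and put $G(y)=F(p_0+sy)$. Since $G'=sF'$, it suffices to prove that

$$\mathbb E\operatorname{div}G\le\sqrt d\,D,\qquad\mathbb E\,q(G')\le5dD^2.$$

Here and below, all functions are evaluated at $\zeta$.

The first bound follows from (F3), since $\mathbb E\operatorname{div}G=\mathbb E\langle G,\zeta\rangle\le D\sqrt d$.

For the second, let $\psi(y)=\langle G(y),y\rangle$. Differentiation gives

$$q(G')=\operatorname{div}\big((\operatorname{div}G)\,G-G'G\big),\qquad\operatorname{div}(\psi G)=\psi\operatorname{div}G+\langle G'G,y\rangle+\|G\|^2.$$

Applying (F3) to each identity yields

$$\mathbb E\,q(G')=\mathbb E\big[\psi\operatorname{div}G-\langle G'G,\zeta\rangle\big],\qquad\mathbb E\,\psi^2=\mathbb E\big[\psi\operatorname{div}G+\langle G'G,\zeta\rangle+\|G\|^2\big].$$

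Add the two equalities and use $\operatorname{div}G\ge0$ and $\psi\le D\|\zeta\|$. This gives

$$\mathbb E\,q(G')=\mathbb E\big[2\psi\operatorname{div}G-\psi^2+\|G\|^2\big]\le2D\,\mathbb E\big[\|\zeta\|\operatorname{div}G\big]+D^2.$$

Finally, (F3) applied to the field $\|y\|G(y)$ gives

$$\mathbb E\big[\|\zeta\|\operatorname{div}G\big]=\mathbb E\Big\langle G,\ \|\zeta\|\zeta-\frac{\zeta}{\|\zeta\|}\Big\rangle\le D(d+1).$$

Hence $\mathbb E\,q(G')\le(2d+3)D^2\le5dD^2$. □
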